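\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mn}{\mathrm{min}}
\newcommand{\est}{\mathrm{est}}
\newcommand{\bQ}{\mathbf{Q}}

\title{The Price of Adaptively Chosen Objectives in Multi-Objective Learning}
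\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalization theory for multi-objective learning assumes that all objectives are fixed before the data is used. A single dataset then supports $N$ objectives at a cost logarithmic in $N$. In practice, objectives are often added in response to earlier results.
We determine the cost of this adaptivity for every loss class with uniform convergence on a countable example space. Asymptotically, the number of samples needed per objective \emph{equals} the smallest value of $m\tau/p$ among differentially private procedures for a single objective. Here $m$ is the sample size, $\tau$ the additive privacy parameter and $p$ the success probability.
This price is either zero, in which case $\widetilde O(\sqrt N)$ samples suffice in total, or at least one. Private learnability is therefore \emph{necessary} for any method that reuses data at sublinear cost.
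For binary classification, sublinear cost is possible exactly for classes of finite Littlestone dimension. For norm-bounded linear models, no method improves by more than a constant factor on spending $1/\eps^2$ new samples on every objective.
\end{abstract}

\section{Introduction}
A learned model is rarely judged by one number. Besides its accuracy, one cares about its behavior on subgroups, under perturbations of the input, and on related tasks. Súkeník and Lampert~\cite{SL22} gave such problems a general statistical foundation. If each of $N$ objectives satisfies a uniform generalization bound, then all of them do so jointly on one dataset, with the failure probability $\delta$ replaced by $\delta/N$. Guarantees for all scalarizations and for the Pareto-front follow from this one fact.

The argument is a union bound, so the list of objectives must be independent of the data. That is not how such lists usually arise. One trains models, inspects them, notices a weakness, turns the weakness into a further objective, and trains again on the same data. New data for every objective restores validity at a cost linear in $N$. \emph{Adaptive data analysis} offers a cost of about $\sqrt N$ by means of differential privacy. However, many classes that generalize well cannot be learned privately, among them thresholds on the line and linear models in unbounded dimension. Since nobody asks for privacy in our problem, one might hope that another technique covers these classes.

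In this work we show that no such technique exists, and we identify the exact asymptotic cost of an adaptively chosen objective. We prove three results.
1)~Every method that handles $N$ adaptive objectives with $n$ samples can be turned into a private procedure for one objective, whose sample size times its additive privacy parameter is about $n/N$.
2)~The converse holds with the same constant.
3)~No growth rates lie between $\sqrt N\polylog N$ and $N$.
We then evaluate the cost for binary classification and for linear models.

\section{Notation and background}\label{sec:background}

\subsection{Objectives and tasks}
Let $\Xcal$ be a countable set of \emph{examples}, $\Hcal$ a countable hypothesis set, and $\ell:\Xcal\times\Hcal\to[0,1]$ a loss function. For distributions $Q,Q'$ on $\Xcal$ we write
\[
\Lcal_Q(h)=\E_{x\sim Q}\,\ell(x,h),\qquad
\Delta(Q,Q')=\sup_{h\in\Hcal}|\Lcal_Q(h)-\Lcal_{Q'}(h)|.
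\]
Note that $\Delta$ is at most the total variation distance. Where a distribution is expected, a finite tuple of examples stands for its empirical distribution.

The data consists of \emph{records}, drawn independently from an unknown distribution $P$ on $\Zcal=[0,1]$. Any other uncountable standard Borel space gives the same theory. An \emph{objective} is specified by a measurable map $T:\Zcal\to\Xcal$. Its value is $\E_{z\sim P}\,\ell(T(z),h)=\Lcal_Q(h)$, where $Q$ is the law of $T(z)$. For instance, $T$ can extract features, perturb the input, define a label, or neutralize all records outside a group.

A \emph{task} describes what has to be delivered for an objective. It consists of a countable output set $\Ocal$ and an error measure $\err(o,Q)\geq0$ that satisfies
\begin{equation}\label{eq:lipschitz}
|\err(o,Q)-\err(o,Q')|\leq2\Delta(Q,Q').
\end{equation}
Our general results hold for every task. Two tasks are of particular interest.
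\begin{itemize}
\item \emph{Minimization:} $\Ocal=\Hcal$ and $\err(h,Q)=\Lcal_Q(h)-\inf_{h'}\Lcal_Q(h')$.
\item \emph{Estimation:} $\Ocal$ is the set of non-empty finite tuples of examples, and $\err(o,Q)=\Delta(o,Q)$. The output is a synthetic dataset that represents the objective uniformly over $\Hcal$.
\end{itemize}
Multi-objective learning lies between these two, see Section~\ref{sec:pareto}.

\subsection{Adaptively chosen objectives}
A randomized \emph{mechanism} receives $n$ records and interacts with an \emph{analyst} for $N$ rounds. In round $i$ the analyst submits a map $T_i$ and the mechanism returns $o_i\in\Ocal$. The analyst may know $P$ and the mechanism, and sees the earlier outputs, but not the records.\footnote{All strategies are assumed measurable, also as functions of the parameters of any measurably parametrized family of maps $T$.} We write $Q_i$ for the image of $P$ under $T_i$.

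\begin{definition}
A mechanism is \emph{$(N,\eps,\delta)$-valid} if, for every $P$ and every analyst, with probability at least $1-\delta$ it holds that $\err(o_i,Q_i)\leq\eps$ for all $i\in[N]$. The smallest $n\geq1$ for which such a mechanism exists is denoted by $n^*(N,\eps,\delta)$.
\end{definition}
Nothing else is required of a mechanism. It need not be private, stable or efficient, and its outputs need not be accurate on its own dataset.

\subsection{Differential privacy}
A \emph{procedure} on $m$ examples is a Markov kernel $A$ from $\Xcal^m$ to $\Ocal$. For $K\geq1$ and $\tau\geq0$, it is \emph{$(K,\tau)$-private} if
\[
A(E\mid x)\leq K\,A(E\mid x')+\tau
\]
for all $E\subset\Ocal$ and all $x,x'\in\Xcal^m$ that differ in one entry. This is $(\log K,\tau)$-differential privacy~\cite{DR14}. It is \emph{$(\eps,p)$-accurate} if, for every $Q$, its output on $x\sim Q^m$ satisfies $\err(o,Q)\leq\eps$ with probability at least $p$.

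\begin{definition}
The \emph{price} of a task at accuracy $\eps$ is
\[
\pi(\eps)=\inf\Bigl\{\frac{m\tau}{p}:\ \text{some procedure on $m$ examples is $(K,\tau)$-private and $(\eps,p)$-accurate}\Bigr\},
\]
where $m\geq1$, $K<\infty$, $\tau\geq0$ and $p\in(0,1]$ are arbitrary.
\end{definition}
Informally, $m\tau$ is the number of examples that one run may give away, and $1/p$ is the number of runs per success. The usual privacy regime, in which $\tau$ is negligible compared to $1/m$, corresponds to price zero. Subscripts $\mn$ and $\est$ on $n^*$ and $\pi$ indicate the task.

\section{Related work}
The generalization bounds for multi-objective learning in~\cite{CMGS20,SL22,WSPY25} allow the trade-off to depend on the data, but not the objectives.

Differential privacy was introduced as a tool for data reuse in~\cite{DFHPRR15}. It gives a cost of $\widetilde O(\sqrt N)$ for statistical queries, for minimization over finite or finite-dimensional sets~\cite{BNSSSU16}, and for estimators with finite range~\cite{FS17}. Sample compression covers all VC classes, at a cost linear in the number of rounds~\cite{CLNRW16}. Leaderboards~\cite{BH15}, including those with richer feedback~\cite{AD26}, evaluate adaptively chosen individual models.

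The closest lower bounds are those of Hardt and Ullman~\cite{HU14} and Steinke and Ullman~\cite{SU15}, with refinements in~\cite{NSSSU18,LT24}. They concern statistical queries and therefore cannot exceed order $\sqrt N$. The role of randomness in that setting is studied in~\cite{CKMSST26}, and a stability notion that characterizes generalization for linear queries is given in~\cite{LS19}. Private learnability is known to be equivalent to online learnability~\cite{ALMM19,BLM20,GGKM21} and to replicability~\cite{BGH23}, and differential privacy has been derived from axioms that include strong composition~\cite{BPP25}. We know of no earlier result that derives it from adaptive validity alone, or that determines the cost of reuse when private learning is impossible.

Several tools come from this literature. Hiding queries by one-time pads and removing traced records are from~\cite{HU14,SU15}. Subsampling as a source of adaptive validity is studied in~\cite{B23}. The route from correlated sampling to private histograms follows~\cite{BLM20,GKM21,BGH23}. Further sources are named where we use them.

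\section{Main results}\label{sec:main}
We first state our results for a general loss class and task. Complete proofs are in Appendix~\ref{sec:proofs}.

\paragraph{Assumptions.}
Throughout, we assume that a single, fixed objective generalizes. This is the distribution-free form of the assumptions in~\cite{SL22}.
\begin{assumption}\label{ass:uc}
For every $\alpha>0$ there is an $s_0$ such that $\Pr_{x\sim Q^s}\{\Delta(x,Q)>\alpha\}\leq\alpha$ for all $Q$ and all $s\geq s_0$.
\end{assumption}

\subsection{The price of an objective}
\begin{theorem}[Price of Adaptivity]\label{thm:price}
For every task, all $0<\eps_1<\eps<\eps_2$ and all $\delta\in(0,1)$,
\[
(1-\delta)\,\pi(\eps_2)\ \leq\ \liminf_{N\to\infty}\frac{n^*(N,\eps,\delta)}{N}\ \leq\ \limsup_{N\to\infty}\frac{n^*(N,\eps,\delta)}{N}\ \leq\ \pi(\eps_1).
\]
Moreover, if $\delta\leq1/10$, then $n^*(N,\eps,\delta)\geq N\pi(\eps_2)/4$ for every $N\geq1$.
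\end{theorem}

\paragraph{Discussion.}
The function $\pi$ is non-increasing, so it has at most countably many discontinuities. At every other $\eps$, the number of samples per objective tends to exactly $\pi(\eps)$ when first $N\to\infty$ and then $\delta\to0$. A question about long interactions is thereby reduced to one about a single objective. The theorem follows from the two reductions below.

\subsection{Data reuse implies privacy}
\begin{theorem}\label{thm:lower}
Suppose that some mechanism with $n$ records is $(N,\eps,\delta)$-valid. Let $\theta\in(0,1)$ be such that $N':=(1-\delta)N-\delta/\theta>0$. Then, for every $\gamma\in(0,1-\theta)$, there are $m$, $K<\infty$ and $\tau$ with
\[
m\tau\leq\frac{n}{N'}+\gamma
\]
and a procedure on $m$ examples that is $(K,\tau)$-private and $(\eps+\gamma,1-\theta-\gamma)$-accurate.
\end{theorem}

\textbf{Proof sketch.}
The analyst assigns new random examples to a large finite population in every round. Call an example \emph{exposed} if it raises the likelihood of the output by a very large factor. Maximum likelihood identifies the owners of exposed examples, and the analyst neutralizes them in all later rounds. Each record can be lost only once. Hence at some point of the interaction the mechanism is accurate on all inputs while exposing only about $n/N$ examples.

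This is a bound on an average, whereas privacy protects every entry. We therefore prove the bound for every weighting of the population, and use the minimax theorem to spread the exposure evenly. The resulting mixture depends on the dataset in an uncontrolled way. Because it ranges over a finite set, this affects only $K$.

\subsection{Privacy implies data reuse}
\begin{theorem}\label{thm:upper}
Suppose that some procedure on $m$ examples is $(K,\tau)$-private and $(\eps,p)$-accurate. Then, for all $\gamma>0$ and $\delta\in(0,1)$,
\[
\limsup_{N\to\infty}\frac{n^*(N,\eps+\gamma,\delta)}{N}\leq\frac{m\tau}{p}.
\]
\end{theorem}

\textbf{Proof sketch.}
The mechanism runs the procedure on small random batches from a common pool. Over time, more and more of the pool is compromised. A coupling shows that each batch still contains a predictable number of records that behave like new samples. The mechanism does not know which ones they are. It finds a subset that serves equally well by testing all subsets against a separate sample of size $o(N)$.

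\paragraph{Discussion.}
The usual transfer theorems~\cite{BNSSSU16} need the additive privacy loss of the whole interaction to be small. Here the probability that a given record is compromised may approach one, so that the pool as a whole can be badly overfitted. Continuing in this regime is what yields the sharp constant.

\subsection{A gap between square-root and linear cost}
\begin{theorem}[Gap Theorem]\label{thm:gap}
Suppose that $\pi(\eps)<1$, and let $\gamma>0$. For all $N$ and all $\delta,\tau_0\in(0,1/2)$ there is an $(N,\eps+\gamma,\delta)$-valid mechanism that uses
\[
O\Bigl(\sqrt N\,\polylog\frac{N}{\delta\tau_0}\Bigr)
\]
records and whose entire interaction is $(e^{0.1},\tau_0)$-private. The constant depends on the loss class, the task, $\eps$ and $\gamma$. In particular, $\pi(\eps+\gamma)=0$.
\end{theorem}

\textbf{Proof sketch.}
If $m\tau<p$, then with positive probability a run succeeds and exposes nothing. With suitable shared randomness, one good output then appears on a constant fraction of all datasets. A private histogram finds it.

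\subsection{Summary}
For every task, Theorems~\ref{thm:price} and~\ref{thm:gap} show that the following statements are equivalent.
\begin{itemize}
\item[a)] For every $\eps>0$, $n^*(N,\eps,1/10)=o(N)$.
\item[b)] For every $\eps>0$, $n^*(N,\eps,1/10)=O(\sqrt N\polylog N)$.
\item[c)] For every $\eps>0$ and $\tau\in(0,1/2)$, there is an $(e^{0.1},\tau)$-private and $(\eps,9/10)$-accurate procedure on $O_\eps(\polylog(1/\tau))$ examples.
\end{itemize}
If they fail, then at all sufficiently small $\eps$ the cost is at least linear in $N$, with slope given by $\pi$.

\section{Applications}\label{sec:applications}
We first relate the two tasks to multi-objective learning and then evaluate the price for two standard model families.

\subsection{Scalarizations and Pareto-fronts}\label{sec:pareto}
A valid mechanism for estimation guarantees, with probability at least $1-\delta$,
\[
\forall i\in[N],\ \forall h\in\Hcal:\quad|\Lcal_{o_i}(h)-\Lcal_{Q_i}(h)|\leq\eps.
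\]
This is the adaptive counterpart of Lemma~1 in~\cite{SL22}, and it has the same consequences. If $\hat h$ weakly dominates $h$ for the estimated objectives, then $\Lcal_{Q_i}(\hat h)\leq\Lcal_{Q_i}(h)+2\eps$ for all $i$. Every scalarization that is $1$-Lipschitz in the maximum norm is estimated within $\eps$.

Let $n^*_{\mathrm{sc}}$ be the sample complexity of returning, in each round, an $\eps$-optimal hypothesis for every such scalarization of the objectives seen so far. Then
\begin{equation}\label{eq:sandwich}
n^*_\mn(N,\eps,\delta)\leq n^*_{\mathrm{sc}}(N,\eps,\delta)\leq n^*_\est(N,\eps/3,\delta).
\end{equation}
For the first inequality, take the scalarization that selects the newest objective. For the second, return $\eps/3$-minimizers of the estimated scalarizations. Below we prove lower bounds for minimization and upper bounds for estimation, so the results apply to all three problems.

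\subsection{Binary classification}
Let $\Hcal$ be a class of binary classifiers, $\Xcal$ the set of input-label pairs, and $\ell$ the $0/1$-loss. Assumption~\ref{ass:uc} says that $\Hcal$ has finite VC dimension $d$.

\begin{theorem}\label{thm:binary}
a) If $\Hcal$ has finite Littlestone dimension, then $n^*_\est(N,\eps,\delta)=O(\sqrt N\polylog N)$ for all fixed $\eps,\delta>0$.

b) Otherwise, for $\eps<1/16$, $\delta\leq1/10$ and an absolute constant $C$,
\[
n^*_\mn(N,\eps,\delta)\geq\frac{N}{64\eps}\quad\text{for all }N,
\qquad
\limsup_{N\to\infty}\frac{n^*_\est(N,\eps,\delta)}{N}\leq\frac{Cd\log(1/\eps)}{\eps}.
\]
\end{theorem}

\textbf{Proof.}
A function on $\Hcal$ that is uniformly within $\eps/4$ of $\Lcal_Q$ can be turned into an output with estimation error at most $\eps$: return the first tuple, in a fixed enumeration, whose risk function is uniformly within $\eps/2$ of it. This step does not affect privacy.

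a) Ghazi et al.~\cite{GGKM21} show that every binary class of finite Littlestone dimension can be sanitized. That is, for any fixed accuracy and confidence, the empirical means of all its members on $m$ examples can be released with $K=O(1)$ and $\tau$ negligible in $m$. The loss class has the same Littlestone dimension as $\Hcal$. Letting $m\to\infty$ gives $\pi_\est\equiv0$, and Theorem~\ref{thm:gap} applies.

b) Alon et al.~\cite{ALMM19} show that a class of infinite Littlestone dimension has no learner on $m$ examples with error and failure probability $1/16$ that is $(e^{0.1},c_0/(m^2\log m))$-private, where $c_0>0$ is an absolute constant. By Theorem~\ref{thm:gap} with $N=1$, it follows that $\pi_\mn(\eps_0)\geq1$ for all $\eps_0<1/16$.

We next use a padding argument, as in~\cite{ABM19}. Take a $(K,\tau)$-private and $(\eps,p)$-accurate procedure, and let $q=\eps/\eps_0<1$. Keep each input with probability $q$, and otherwise replace it by a fixed input with a uniformly random label. This multiplies all excess risks by $q$, so the new procedure is $(\eps_0,p)$-accurate. It is also $(K,q\tau)$-private. Hence $\pi_\mn(\eps)\geq\eps_0/\eps$, and letting $\eps_0\to1/16$ gives $\pi_\mn(\eps)\geq1/(16\eps)$. Theorem~\ref{thm:price} yields the lower bound.

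For the upper bound we use the covering construction of~\cite{BNS13,ABM19}. Select $m_0=O(d\log(1/\eps)/\eps)$ of the $m$ examples at random. By the $\eps$-net theorem, with probability at least $3/4$ any two hypotheses that agree on them disagree with probability at most $\eps/8$. Fix one representative for each of the at most $2^{m_0}$ patterns. Release its empirical risk plus Laplace noise, and assign this value to all hypotheses with that pattern. For large $m$ and small noise, the result is uniformly within $\eps/4$ of $\Lcal_Q$ with probability at least $1/2$. Changing an unselected example changes output probabilities by a bounded factor, so we may take $\tau=m_0/m$. Thus $\pi_\est(\eps)\leq2m_0$. Apply Theorem~\ref{thm:price} with $\eps_1=\eps/2$. \qed

\medskip
For estimation, the exponent in a) is optimal, because the risk of a single classifier can encode any Boolean statistical query~\cite{SU15}. Part b) applies already to thresholds on the rational line. For them, $N$ fixed objectives need $O(\log N/\eps^2)$ samples, whereas $N$ adaptive ones need $\Omega(N/\eps)$.

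\subsection{Linear models}
Let $\Xcal=\Hcal$ be the set of finitely supported rational vectors in the unit ball of $\ell_2$, and let $\ell(x,h)=(1-\langle x,h\rangle)/2$. This class has Rademacher complexity $O(1/\sqrt n)$, so fixed objectives again need only $O(\log N/\eps^2)$ samples.

\begin{theorem}\label{thm:linear}
For $\eps\leq1/20$ and $\delta\leq1/10$,
\[
n^*_\mn(N,\eps,\delta)\geq\frac{N}{10^4\eps^2}\quad\text{for all }N,
\qquad
\limsup_{N\to\infty}\frac{n^*_\est(N,\eps,\delta)}{N}\leq\frac{2}{\eps^2}.
\]
\end{theorem}

\textbf{Proof.}
For $x\sim Q^m$ we have $\E\Delta(x,Q)^2\leq1/(4m)$. Returning $m=\lceil1/(2\eps_1^2)\rceil$ examples unchanged is thus $(\eps_1,1/2)$-accurate and $(1,1)$-private. Theorem~\ref{thm:price} with $\eps_1$ close to $\eps$ gives the upper bound.

For the lower bound, apply Theorem~\ref{thm:lower} with $\theta=1/5$ and $\gamma\leq\eps/4$. We obtain a $(K,\tau)$-private and $(5\eps/4,3/4)$-accurate procedure with $m\tau\leq5n/(2N)+\gamma$. We bound $m\tau$ from below by fingerprinting with a beta prior~\cite{SU17}; see~\cite{ADHLR24} for related tracing results.

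Let $r=10\eps$ and $2b=r^{-2}-1$, and let $D\to\infty$ through perfect squares. Examples have independent coordinates $\pm1/\sqrt D$ in the first $D$ positions. The probabilities of the plus signs are drawn independently from $\mathrm{Beta}(b,b)$. Let $\mu$ be the mean example, $y_j=x_j-\mu$, and $h$ the output. Then $\E\|\mu\|\to r$, so accuracy gives
\[
\E\langle h,\mu\rangle\geq\tfrac12\E\|\mu\|-\tfrac52\eps=r/4-o(1).
\]
The posterior mean of $\mu$ is $\sum_jx_j/(m+2b)$. Therefore, using $r\leq1/2$,
\[
\E\sum_{j=1}^m\langle h,y_j\rangle=2b\,\E\langle h,\mu\rangle\geq\frac{3}{16r}-o(1).
\]
Let $J$ be the number of $j$ with $\langle h,y_j\rangle>D^{-1/4}$. If $x_j$ is replaced by an independent copy in the input, then $\langle h,y_j\rangle$ has second moment at most $1/D$. Privacy and Chebyshev's inequality give $\E J\leq m\tau+mK/\sqrt D$. The Gram matrix of the $y_j$ is bounded and converges in probability to $(1-r^2)I$, so its largest eigenvalue $\Lambda$ satisfies $\E\Lambda\leq1+o(1)$. By Cauchy--Schwarz,
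\[
\E\sum_{j=1}^m\langle h,y_j\rangle\leq mD^{-1/4}+\E\sqrt{J\Lambda}\leq\sqrt{m\tau}+o(1).
\]
Hence $m\tau\geq9/(25600\eps^2)$. Letting $\gamma\to0$ proves the claim. \qed

\section{Further application scenarios}
\paragraph{Several objectives per round.}
Suppose that each round poses a problem with $k$ losses $\ell_1,\dots,\ell_k$. This is the case of a single loss on the index set $\Hcal\times[k]$. Returning a minimizer of a fixed Chebyshev scalarization with weights in $[0,1]$ satisfies~\eqref{eq:lipschitz}. So does returning an approximate Pareto-front, in the form of a finite list of hypotheses with estimated objective vectors. Theorems~\ref{thm:price} and~\ref{thm:gap} therefore apply to these tasks as well.

\paragraph{Limitations.}
The lower bounds are worst-case statements. They use an unbounded analyst, a large record space and arbitrary maps $T_i$. They need not hold for restricted objectives, for example when only the labels change between rounds. The general upper bounds are asymptotic in $N$. Their lower-order terms can be very large, and the mechanisms are not computationally efficient. Finally, we treat only objectives that are expected losses.

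\section{Conclusion}
We determined the amount of data that an adaptively chosen objective costs. Uniform convergence makes additional objectives nearly free when they are fixed in advance. When they respond to earlier results, the cost is governed by the additive parameter of differential privacy, even though privacy is not part of the problem. Two questions remain: how large $N$ must be before the asymptotic rate applies, and whether the price has a direct combinatorial description.

\begin{thebibliography}{99}\small
\bibitem{AD26} Y.~Allouah and J.~Duchi. How reusable are benchmarks with richer feedback? arXiv:2609.32109, 2026.
\bibitem{ABM19} N.~Alon, R.~Bassily and S.~Moran. Limits of private learning with access to public data. \emph{NeurIPS}, 2019.
\bibitem{ALMM19} N.~Alon, R.~Livni, M.~Malliaris and S.~Moran. Private PAC learning implies finite Littlestone dimension. \emph{STOC}, 2019.
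\bibitem{ADHLR24} I.~Attias, G.~K.~Dziugaite, M.~Haghifam, R.~Livni and D.~M.~Roy. Information complexity of stochastic convex optimization: applications to generalization, memorization, and tracing. \emph{ICML}, 2024.
\bibitem{BNSSSU16} R.~Bassily, K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer and J.~Ullman. Algorithmic stability for adaptive data analysis. \emph{STOC}, 2016.
\bibitem{BNS13} A.~Beimel, K.~Nissim and U.~Stemmer. Private learning and sanitization: pure vs.\ approximate differential privacy. \emph{RANDOM}, 2013.
\bibitem{B23} G.~Blanc. Subsampling suffices for adaptive data analysis. \emph{STOC}, 2023.
\bibitem{BPP25} G.~Blanc, W.~Pires and T.~Pitassi. Differential privacy from axioms. Preprint, 2025.
\bibitem{BH15} A.~Blum and M.~Hardt. The Ladder: a reliable leaderboard for machine learning competitions. \emph{ICML}, 2015.
\bibitem{BGH23} M.~Bun, M.~Gaboardi, M.~Hopkins, R.~Impagliazzo, R.~Lei, T.~Pitassi, S.~Sivakumar and J.~Sorrell. Stability is stable: connections between replicability, privacy, and adaptive generalization. \emph{STOC}, 2023.
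\bibitem{BLM20} M.~Bun, R.~Livni and S.~Moran. An equivalence between private classification and online prediction. \emph{FOCS}, 2020.
\bibitem{BNS16} M.~Bun, K.~Nissim and U.~Stemmer. Simultaneous private learning of multiple concepts. \emph{ITCS}, 2016.
\bibitem{CKMSST26} E.~Cohen, H.~Kaplan, Y.~Mansour, S.~Sapir, U.~Stemmer and E.~Tsfadia. Is randomness necessary for adaptive data analysis? arXiv:2607.07085, 2026.
\bibitem{CMGS20} C.~Cortes, M.~Mohri, J.~Gonzalvo and D.~Storcheus. Agnostic learning with multiple objectives. \emph{NeurIPS}, 2020.
\bibitem{CLNRW16} R.~Cummings, K.~Ligett, K.~Nissim, A.~Roth and Z.~S.~Wu. Adaptive learning with robust generalization guarantees. \emph{COLT}, 2016.
\bibitem{DFHPRR15} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold and A.~Roth. Preserving statistical validity in adaptive data analysis. \emph{STOC}, 2015.
\bibitem{DR14} C.~Dwork and A.~Roth. \emph{The Algorithmic Foundations of Differential Privacy}. Now Publishers, 2014.
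\bibitem{FS17} V.~Feldman and T.~Steinke. Generalization for adaptively-chosen estimators via stable median. \emph{COLT}, 2017.
\bibitem{GGKM21} B.~Ghazi, N.~Golowich, R.~Kumar and P.~Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. \emph{STOC}, 2021.
\bibitem{GKM21} B.~Ghazi, R.~Kumar and P.~Manurangsi. User-level differentially private learning via correlated sampling. \emph{NeurIPS}, 2021.
\bibitem{HU14} M.~Hardt and J.~Ullman. Preventing false discovery in interactive data analysis is hard. \emph{FOCS}, 2014.
\bibitem{LS19} K.~Ligett and M.~Shenfeld. A necessary and sufficient stability notion for adaptive generalization. \emph{NeurIPS}, 2019.
\bibitem{LT24} X.~Lyu and K.~Talwar. Fingerprinting codes meet geometry: improved lower bounds for private query release and adaptive data analysis. arXiv:2412.14396, 2024.
\bibitem{NSSSU18} K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer and J.~Ullman. The limits of post-selection generalization. \emph{NeurIPS}, 2018.
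\bibitem{SU15} T.~Steinke and J.~Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. \emph{COLT}, 2015.
\bibitem{SU17} T.~Steinke and J.~Ullman. Tight lower bounds for differentially private selection. \emph{FOCS}, 2017.
\bibitem{SL22} P.~Súkeník and C.~H.~Lampert. Generalization in multi-objective machine learning. arXiv:2208.13499, 2022.
\bibitem{WSPY25} T.~Wegel, G.~So, J.~Park and F.~Yang. On the sample complexity of semi-supervised multi-objective learning. arXiv:2508.17152, 2025.
\end{thebibliography}

\appendix
\section{Appendix -- proofs of the main results}\label{sec:proofs}
Throughout, $x_0\in\Xcal$ is a fixed dummy example.

\subsection*{Proof of Theorem~\ref{thm:price}}
The upper bound follows from Theorem~\ref{thm:upper}, applied at accuracy $\eps_1$ with $\gamma=\eps-\eps_1$. Theorem~\ref{thm:lower} with $\gamma\to0$ gives
\[
n^*(N,\eps,\delta)\geq(1-\theta)\bigl((1-\delta)N-\delta/\theta\bigr)\,\pi(\eps_2)
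\]
whenever the middle factor is positive. Dividing by $N$ and letting first $N\to\infty$ and then $\theta\to0$ proves the asymptotic lower bound. For $\delta\leq1/10$ and $\theta=1/5$, the right-hand side is at least $0.32\,N\pi(\eps_2)$. \qed

\subsection*{Proof of Theorem~\ref{thm:lower}}
We first extract from the mechanism a procedure that exposes few examples on average. We then make it private.

Fix a number $r$ of \emph{types}. A \emph{typed procedure} consists of a distribution over finitely many \emph{configurations} $\sigma$. Each configuration has at most $n$ \emph{slots}, a type $t(\sigma,a)\in[r]$ for each slot $a$, and a kernel $A_\sigma(o\mid x)$ whose input is one example per slot.

An \emph{instance} is a tuple $\bQ=(Q^1,\dots,Q^r)$ of finitely supported distributions on $\Xcal$ with rational probabilities. We write $\bar Q=\frac1r\sum_tQ^t$. To run the typed procedure on $\bQ$, draw $\sigma$, fill the slots independently with $x_a\sim Q^{t(\sigma,a)}$, and draw $o\sim A_\sigma(\cdot\mid x)$. Slot $a$ is \emph{$L$-exposed} in this run if
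\[
A_\sigma(o\mid x)>L\;\E_{x'\sim Q^{t(\sigma,a)}}A_\sigma(o\mid x^{a\leftarrow x'}),
\]
where $x^{a\leftarrow x'}$ is $x$ with the entry in slot $a$ replaced by $x'$.

\begin{lemma}\label{lem:extract}
Under the assumptions of Theorem~\ref{thm:lower}, let $\eta>0$ and let $w\in\R_+^r$ have average $1$. There are a typed procedure and an $L<\infty$ such that, for every instance $\bQ$,
\begin{align}
\Pr\{\err(o,\bar Q)>\eps+\eta\}&\leq\theta,\label{eq:reliable}\\
\E\sum_{a\text{ is $L$-exposed}}w_{t(\sigma,a)}&\leq n/N'+\eta.\label{eq:exposure}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: hiding the population.}
Take $U$ users, $U/r$ of each type, where $U$ is a large multiple of $r$ to be chosen below. The \emph{weight} of a user of type $t$ is $w_t$. Identify $\Zcal$ with $\mathbb N\times(\R/\mathbb Z)^N$ and fix an injection $\iota:\Xcal\to\R/\mathbb Z$. Give each user $u$ independent uniform pads $k_{u,1},\dots,k_{u,N}$, and let $P$ be uniform on the $U$ records $(u,k_u)$.

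To assign examples $(x_u)_{u\in[U]}$ to the users in round $i$, the analyst sets $c_{u,i}=k_{u,i}+\iota(x_u)$ and submits
\[
T_i(u,k)=\iota^{-1}(c_{u,i}-k_i),
\]
with value $x_0$ where this is undefined. Our analyst uses the pads for nothing else. For a user outside the sample, $c_{u,i}$ is uniform and independent of the assignments and of everything else the mechanism has seen. The joint law of the sampled users, assignments and outputs is therefore unchanged if the mechanism generates these values, and the pads of its own records, by itself.

We may thus assume that the mechanism sees only a uniformly random tuple $\sigma\in[U]^n$ and, in each round, the examples assigned to the users in $\sigma$. Validity holds for every choice of pads, so it also holds in this model.

\emph{Step 2: the analyst.}
The analyst maintains a set of \emph{accused} users, which is initially empty. In each round it chooses an instance $\bQ$ and draws independent examples $x_u\sim Q^{\mathrm{type}(u)}$. It assigns $x_u$ to each unaccused user $u$, and $x_0$ to the accused ones.

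A \emph{history} $\omega$ lists the instances, examples, outputs and accusations of the previous rounds. There are countably many histories. Each history of positive probability defines a typed procedure, as follows. The configuration is the tuple $\sigma$, drawn from its conditional law given $\omega$. Its slots are the distinct unaccused users in $\sigma$. The kernel $A_\sigma$ is the law of the mechanism's next output when the slots receive the given examples, averaged over its internal randomness conditionally on $(\omega,\sigma)$. This procedure does not depend on the next instance. Given $\omega$, the next round is exactly a run of it.

Call $\omega$ \emph{reliable} if its procedure satisfies~\eqref{eq:reliable} for all instances. Put $L=2nrU^n/\eta$ and suppose that the lemma is false. At a reliable history, the analyst can then choose an instance that violates~\eqref{eq:exposure}, and does so. At an unreliable history it chooses one that violates~\eqref{eq:reliable}. After seeing the output $o$, it finds a tuple $\hat\sigma$ that maximizes $A_{\sigma'}(o\mid x_{\sigma'})$ over all $\sigma'$ of positive probability given $\omega$. Here $x_{\sigma'}$ denotes the examples in the slots of $\sigma'$. It then accuses all users in $\hat\sigma$. This defines the analyst by recursion over the rounds.

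\emph{Step 3: exposed users are accused.}
Condition on $\omega$ and $\sigma$, fix a slot $a$, and condition on the examples of all users other than $a$. The output then has law $\bar A(o)=\E_{x'}A_\sigma(o\mid x_\sigma^{a\leftarrow x'})$. If $a$ is exposed but not accused, then some $\sigma'$ that does not contain $a$ satisfies
\[
A_{\sigma'}(o\mid x_{\sigma'})\geq A_\sigma(o\mid x_\sigma)>L\bar A(o).
\]
For each such $\sigma'$, the left-hand side is a fixed probability distribution in $o$. The set of outputs on which it exceeds $L\bar A$ therefore has $\bar A$-probability at most $1/L$. By a union bound, $a$ is exposed but not accused with probability at most $U^n/L$.

There are at most $n$ slots, each of weight at most $r$. After a reliable history, the expected weight of the newly accused users in $\sigma$ is thus at least $n/N'+\eta/2$. The expected total weight of the users in $\sigma$ is at most $n$. If $G$ is the number of rounds that start from a reliable history, it follows that
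\begin{equation}\label{eq:budget}
(n/N'+\eta/2)\,\E G\leq n.
\end{equation}

\emph{Step 4: many rounds are reliable.}
Say that a round \emph{fails} if $\err(o,\bar Q)>\eps+\eta$ for its instance. At most $nN$ users are ever accused. By Assumption~\ref{ass:uc}, applied to each type, the probability that $\Delta(Q_i,\bar Q)>\eta/2$ in some round tends to zero as $U\to\infty$, uniformly over the choice of instances. By validity and~\eqref{eq:lipschitz}, some round fails with probability at most $\delta'$, where $\delta'\to\delta$ as $U\to\infty$.

Let $V$ count the rounds that start from an unreliable history and are not preceded by a failure. Each of them produces the first failure with conditional probability at least $\theta$, so $\theta\,\E V\leq\delta'$. If no round fails, then $G+V=N$. Hence $\E G\geq(1-\delta')N-\delta'/\theta$. This bound tends to $N'$, which contradicts~\eqref{eq:budget} for large $U$.
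\end{proof}

We now construct the private procedure. Fix $r$ and $\eta\in(0,1)$, and write $c=n/N'+\eta$. Choose a finite set $W\subset\R_+^r$ of vectors with average $1$ such that every vector in $\R_+^r$ with average at most $1$ is coordinatewise at most $(1+\eta)w$ for some $w\in W$. Rounding coordinates up to multiples of $\eta$ shows that such a set exists. For each $w\in W$, take the typed procedure of Lemma~\ref{lem:extract}. Increasing $L$ preserves~\eqref{eq:exposure}, so one $L$ works for all of them. Choose an integer $b$ so large that $1-nL/b\geq1/(1+\eta)$, and let $m=(r+1)b$.

A \emph{plan} $\psi$ consists of a vector $w\in W$ and disjoint sets $J_1,\dots,J_r\subset[m]$ of size $b$. The set $\Psi$ of plans is finite. On a dataset $D\in\Xcal^m$, the procedure $B_\psi$ runs the typed procedure for $w$. It fills each slot of type $t$ with the entry of $D$ at an independent uniform index in $J_t$. This is a run on an instance whose average is within $1/(r+1)$ of $D$ in total variation. Hence
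\begin{equation}\label{eq:planaccuracy}
\Pr\{\err(o,D)>\eps+\eta+2/(r+1)\}\leq\theta\qquad\text{for every plan and every }D.
\end{equation}

\emph{Privacy of one plan.}
Let $e_j(\psi,D)$ be the probability that index $j$ fills an $L$-exposed slot. Let $D'$ differ from $D$ only at $j$, and let $E\subset\Ocal$. The event that $o\in E$ and $j$ is not used has probability at most $B_\psi(E\mid D')$. Given $\sigma$, a fixed slot is filled by $j$ with probability at most $1/b$. By the definition of exposure, the probability that this happens, the slot is not exposed, and $o\in E$, is at most $(L/b)\Pr\{o\in E\mid\sigma\}$. Summing over slots and averaging over $\sigma$ gives
\[
B_\psi(E\mid D)\leq B_\psi(E\mid D')+\frac{nL}{b}B_\psi(E\mid D)+e_j(\psi,D).
\]
Consequently,
\begin{equation}\label{eq:planprivacy}
B_\psi(E\mid D)\leq(1+\eta)\bigl(B_\psi(E\mid D')+e_j(\psi,D)\bigr).
\end{equation}

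\emph{Spreading the exposure.}
Fix $D$ and a probability vector $v$ on $[m]$. Sort the indices by decreasing $v_j$ and cut them into consecutive blocks $J_0,J_1,\dots,J_r$ of size $b$. For $j\in J_t$ with $t\geq1$ we have $v_j\leq v(J_{t-1})/b$. The vector $(r\,v(J_{t-1}))_{t\in[r]}$ has average at most $1$, so it is bounded by $(1+\eta)w$ for some $w\in W$. The plan $\psi=(w,J_1,\dots,J_r)$ does not use $J_0$, and~\eqref{eq:exposure} gives
\[
\sum_jv_je_j(\psi,D)\leq\frac{1+\eta}{rb}\sum_{t=1}^rw_t\sum_{j\in J_t}e_j(\psi,D)\leq\frac{(1+\eta)c}{rb}.
\]
By the minimax theorem for finite games, there is a distribution $\lambda_D$ on $\Psi$ such that
\begin{equation}\label{eq:minimax}
\sum_\psi\lambda_D(\psi)\,e_j(\psi,D)\leq\frac{(1+\eta)c}{rb}\qquad\text{for every }j\in[m].
\end{equation}

\emph{The final procedure.}
Let $\zeta=\eta/m$. The procedure $B$ draws $\psi$ uniformly from $\Psi$ with probability $\zeta$, and from $\lambda_D$ otherwise. It then runs $B_\psi$. For $D,D'$ as above,~\eqref{eq:planprivacy} and~\eqref{eq:minimax} yield
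\begin{align*}
B(E\mid D)&\leq\zeta+(1+\eta)\sum_{\psi\in\Psi}B_\psi(E\mid D')+\frac{(1+\eta)^2c}{rb}\\
&\leq\frac{(1+\eta)|\Psi|}{\zeta}\,B(E\mid D')+\zeta+\frac{(1+\eta)^2c}{rb}.
\end{align*}
So $B$ is $(K,\tau)$-private with $K<\infty$ and $m\tau\leq\eta+(1+\eta)^2(1+1/r)c$. For large $b$, Assumption~\ref{ass:uc} and~\eqref{eq:planaccuracy} show that $B$ is $(\eps+3\eta+2/(r+1),\,1-\theta-\eta)$-accurate. Taking $\eta$ small and $r$ large completes the proof. \qed

\subsection*{Tools for the upper bounds}
We use three published facts.
\begin{itemize}
\item[(F1)] \emph{Composition}~\cite[Theorem~3.20]{DR14}. For every $\tau'>0$, the adaptive composition of $k$ algorithms that are $(e^\kappa,\tau)$-private is $(e^{\kappa'},k\tau+\tau')$-private, where $\kappa'=\kappa\sqrt{2k\log(1/\tau')}+k\kappa(e^\kappa-1)$.
\item[(F2)] \emph{Generalization}~\cite[Theorem~7.2]{BNSSSU16}. Let $0<\kappa<1/3$, $0<\tau<\kappa/4$ and $b\geq\kappa^{-2}\log(4\kappa/\tau)$. Suppose that an $(e^\kappa,\tau)$-private algorithm outputs a $[0,1]$-valued function from $b$ independent samples. Then the empirical mean of this function differs from its expectation by more than $18\kappa$ with probability at most $\tau/\kappa$.
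\item[(F3)] \emph{Stable histograms}~\cite{BNS16,BLM20}. For $\kappa,\tau,\beta,\eta\in(0,1/2)$ and $b\geq C\log(1/(\eta\beta\tau))/(\eta\kappa)$, there is an $(e^\kappa,\tau)$-private algorithm on $b$ items from an arbitrary set that returns a list of $O(1/\eta)$ items. With probability at least $1-\beta$, the list contains every item of relative frequency at least $\eta/2$.
\end{itemize}

\paragraph{The verifier.}
Fix $\alpha>0$. Choose a block size for which an independent sample from any $Q$ is within $\alpha$ of $Q$ in $\Delta$ with probability at least $3/4$. The \emph{verifier} holds its own records, grouped into such blocks. Given a Boolean function of a block, it computes the mean over its blocks, adds independent Laplace noise, and reports \emph{pass} if the result is at least $1/2$.

By (F1) and (F2), $O(\sqrt k\polylog(k/(\delta\tau_0)))$ blocks suffice for the following guarantees on $k$ adaptively chosen functions. The verifier is $(e^{0.1},\tau_0)$-private, and with probability at least $1-\delta/4$ all noisy means are within $0.1$ of their expectations. In that event we call the verifier \emph{correct}. Given its records, the verifier has no state.

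For the current map $T$, with image distribution $Q$, we use two tests.
\begin{itemize}
\item The \emph{sample test} for a tuple $y$ uses the indicator of $\Delta(y,T(\text{block}))\leq2\alpha$. A correct verifier passes $y$ if $\Delta(y,Q)\leq\alpha$, and only if $\Delta(y,Q)\leq3\alpha$.
\item The \emph{output test} for $o\in\Ocal$ uses the indicator of $\err(o,T(\text{block}))\leq\eps+8\alpha$. A correct verifier passes $o$ if $\err(o,Q)\leq\eps+6\alpha$, and only if $\err(o,Q)\leq\eps+10\alpha$.
\end{itemize}
These statements follow from the triangle inequality and~\eqref{eq:lipschitz}. In both remaining proofs we set $\alpha=\gamma/10$.

\subsection*{Proof of Theorem~\ref{thm:upper}}
\emph{Parameters.}
Let $A$ be the given procedure. Fix $c>m\tau/p$ and $\eta\in(0,1)$ with $m\tau/p<(1-\eta)c$. Put $\rho=\eta/(1+\eta)$ and $\beta=\eta\delta/24$. Choose a batch size $R$ so large that, with $s=(1-\eta)\rho R$,
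\begin{equation}\label{eq:parameters}
\frac{m\tau+m^2/s}{p}\leq(1-\eta)c,\qquad\frac{c}{\rho R}\leq\frac12,\qquad\frac{1}{\eta^2\rho^2R}\leq\beta.
\end{equation}
We also require that an independent sample of any size at least $s$ is within $\alpha$ of its distribution with probability at least $1-\beta$. None of these constants depends on $N$.

The mechanism makes at most $M=\lceil(1+\eta)N\rceil$ \emph{attempts} and holds a \emph{pool} of $n=\lceil(1+\eta)cM\rceil$ records. For $t\in[M]$ let
\[
\rho_t=1-\frac{c(t-1)}{n}\geq\rho,\qquad s_t=\lceil(1-\eta)\rho_tR\rceil\geq s.
\]
It also holds a verifier for $M(2^R+1)$ tests. The total number of records is $(1+\eta)^2cN+o(N)$. Since $c$ can be arbitrarily close to $m\tau/p$ and $\eta$ arbitrarily small, it suffices to prove validity for large $N$.

\emph{The mechanism.}
With current map $T$, attempt $t$ proceeds as follows.
\begin{enumerate}
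\item Draw $R$ independent uniform pool indices. Let $y_1,\dots,y_R$ be the images of their records under $T$.
\item Apply the sample test to $y_I=(y_a)_{a\in I}$ for every $I\subset[R]$ of size $s_t$. Independently, toss a coin that shows heads with probability $\beta$.
\item If the coin shows heads or no subset passes, obtain a \emph{candidate} $o$ by running $A$ on $m$ independent uniform draws from the list $(x_0,y_1,\dots,y_R)$.
\item Otherwise let $I$ be the first subset that passes. Draw the candidate from the law of $A$ on $m$ independent uniform draws from $y_I$, conditioned on $\err(o,y_I)\leq\eps$. This condition has probability at least $p$.
\item Apply the output test to $o$. If it passes, return $o$ and receive the next map.
\end{enumerate}
If the attempts run out, the remaining outputs are arbitrary. For the analysis, we let unused attempts continue with the last map.

Let $F_t$ be the event that, in attempt $t$, no subset $I$ of size $s_t$ satisfies $\Delta(y_I,Q)\leq\alpha$ for the current distribution $Q$.

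\begin{lemma}\label{lem:fresh}
$\Pr(F_t)\leq2\beta+o(1)$ as $N\to\infty$, uniformly in $t$, $P$ and the analyst.
\end{lemma}

The theorem follows from this lemma. Suppose that the verifier is correct. Then every returned candidate has error at most $\eps+\gamma$. If the coin shows tails and $F_t$ does not occur, then step~4 uses a subset within $3\alpha$ of $Q$. Its candidate has error at most $\eps+6\alpha$ and is returned. For large $N$, the expected number of attempts with heads or $F_t$ is at most $4\beta M\leq12\beta N$. By Markov's inequality, it exceeds $\eta N$ with probability at most $\delta/2$. So with probability at least $1-\delta$ all $N$ rounds are answered accurately.

\begin{proof}[Proof of Lemma~\ref{lem:fresh}]
Condition on the verifier's records, on the analyst's randomness, and on the indices drawn in attempt $t$. These indices are independent of all earlier attempts. With probability $1-O(1/n)$ they are distinct, which we assume. Call them \emph{tagged}. For now, also fix the records in the pool.

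The \emph{history} consists of the candidates and the results of their output tests. It determines the current map. The sample tests affect later attempts only through the candidates, because the verifier has no state. Given the history and a new candidate, the law of its test result does not involve the pool.

Consider an attempt $u<t$ and a history before it. Let $\nu$ be the law of the candidate given that no batch position holds a tagged index. Let $\mu_j$ be its law given that exactly one position does, and that this index is $j$. Then $\nu$ depends on no tagged record, and $\mu_j$ depends on no tagged record other than $j$.

\emph{Step 1: decomposing $\mu_j$.}
Let $y_1,\dots,y_{R-1}$ be the images of the records at independent uniform untagged indices, and put $y_0=x_0$. Define the finite measure
\[
\Omega(E)=\E\sum_{a\in\{0,\dots,R-1\}^m}A(E\mid y_{a_1},\dots,y_{a_m}).
\]
The coin guarantees that $\nu\geq\beta(R+1)^{-m}\Omega$.

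Under $\mu_j$, condition on the batch, the coin and the sample tests. The law of the candidate is then at most $1/p$ times the law of $A$ on $m$ uniform draws from a list. This list has length at least $s_u$ and contains the tagged position at most once. That position is drawn exactly once with probability at most $m/s_u$, and more often with probability at most $m^2/s_u^2$. If it is drawn exactly once, we replace it by $x_0$ and use the privacy of $A$. Averaging gives
\[
\mu_j(E)\leq\frac Kp\,\Omega(E)+\frac{m\tau+m^2/s_u}{p\,s_u}\leq C\nu(E)+e_u,
\qquad C=\frac{K(R+1)^m}{p\beta},\quad e_u=\frac{c}{\rho_uR}\leq\frac12,
\]
where we used~\eqref{eq:parameters}. The measure $\min(\mu_j,C\nu)$ therefore has mass at least $1-e_u$. Let $\mu_j'$ be its normalization. Then
\[
\mu_j=(1-e_u)\mu_j'+e_u\mu_j'',\qquad\mu_j'\leq2C\nu,
\]
for a probability distribution $\mu_j''$. Like $\mu_j$, it depends on no tagged record other than $j$.

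\emph{Step 2: a modified process.}
In a given attempt, two or more positions hold tagged indices with probability $O(n^{-2})$. Drawing the candidate from $\nu$ in these cases changes the law of the history by $O(M/n^2)$ in total variation. For each tagged $j$, the case defining $\mu_j$ has probability $q=(R/n)(1-R/n)^{R-1}\leq R/n$.

We can therefore generate attempt $u$ as follows. For each tagged $j$, with probability $qe_u$ we declare $j$ \emph{spent} and draw the candidate from $\mu_j''$. These $R$ cases are mutually exclusive, and they occur regardless of whether $j$ was spent before. In the remaining case we draw from a mixture of $\nu$ and the $\mu_j'$, in which the latter have total weight $O(1/n)$.

The density of this mixture with respect to $\nu$ is $1+O(1/n)$, uniformly. Its Kullback--Leibler divergence from $\nu$ is at most its $\chi^2$-divergence, which is $O(n^{-2})$. In the \emph{modified process} we replace the mixture by $\nu$. By the chain rule and Pinsker's inequality, this changes the joint law of the history and the declarations by $O(\sqrt M/n)=o(1)$ in total variation. The bounds are uniform in the pool. They thus also hold for the joint law with a random pool, and it suffices to bound $\Pr(F_t)$ in the modified process.

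\emph{Step 3: unspent records are independent samples.}
In the modified process, the declarations are independent of the pool, and the history is generated from untagged and spent records only. Given the declarations and the history, the tagged records that were never spent are therefore independent with law $P$. If there are at least $s_t$ of them, then the images of the first $s_t$ are within $\alpha$ of $Q$ with probability at least $1-\beta$.

A given tagged index is never spent with probability
\[
\prod_{u<t}(1-qe_u)\geq\prod_{u<t}\Bigl(1-\frac{c}{n\rho_u}\Bigr)=\prod_{u<t}\frac{\rho_{u+1}}{\rho_u}=\rho_t.
\]
Two given tagged indices are both never spent with probability $\prod_{u<t}(1-2qe_u)\leq\prod_{u<t}(1-qe_u)^2$. The number of unspent tagged indices thus has mean at least $\rho_tR$ and variance at most $R$. By Chebyshev's inequality and~\eqref{eq:parameters}, it is smaller than $s_t$ with probability at most $\beta$. Hence $\Pr(F_t)\leq2\beta$ in the modified process.
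\end{proof}

\subsection*{Proof of Theorem~\ref{thm:gap}}
Take a $(K,\tau)$-private and $(\eps,p)$-accurate procedure $A$ on $m$ examples with $m\tau<p$. Choose $L>K$ so large that
\[
p':=p-\frac{m\tau}{1-K/L}>0,\qquad\text{and put}\qquad\eta=\frac{(p')^2}{4L^m}.
\]
Fix a distribution $Q$ and call $o$ \emph{good} if $\err(o,Q)\leq\eps$.

\emph{Step 1: a bounded likelihood ratio.}
Let $x\sim Q^m$ and $o\sim A(\cdot\mid x)$. Let $\mu_j$ be the conditional law of $o$ given $x_1,\dots,x_j$. Averaging the privacy inequality over the later entries and over the replacement of entry $j$ gives $\mu_j(E)\leq K\mu_{j-1}(E)+\tau$. For $E=\{o:\mu_j(o)>L\mu_{j-1}(o)\}$, this implies $\mu_j(E)\leq\tau/(1-K/L)$. By a union bound over $j$, with probability at least $p'$ the output is good and satisfies $A(o\mid x)\leq L^m\mu_0(o)$.

Let $a(o\mid x)$ equal $A(o\mid x)$ when both properties hold, and zero otherwise. Then $\sum_o\E\,a(o\mid x)\geq p'$.

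\emph{Step 2: a frequent good output.}
Let $\xi=(\xi_o)_{o\in\Ocal}$ be independent standard exponential variables, and let $\phi_\xi(x)=\argmin_o\xi_o/A(o\mid x)$. The minimizer exists and is unique almost surely. For fixed $x,x'$ and any $o$ of positive probability under both,
\[
\Pr_\xi\{\phi_\xi(x)=\phi_\xi(x')=o\}
=\Bigl(\sum_{g\in\Ocal}\max\Bigl\{\frac{A(g\mid x)}{A(o\mid x)},\frac{A(g\mid x')}{A(o\mid x')}\Bigr\}\Bigr)^{-1}
\geq\frac{\min\{A(o\mid x),A(o\mid x')\}}{2}.
\]
The right-hand side is at least $a(o\mid x)a(o\mid x')/(2L^m\mu_0(o))$ whenever $\mu_0(o)>0$. For independent $x,x'\sim Q^m$, Cauchy--Schwarz now gives
\[
\Pr\{\phi_\xi(x)=\phi_\xi(x')\text{ and this output is good}\}
\geq\sum_{o:\,\mu_0(o)>0}\frac{(\E\,a(o\mid x))^2}{2L^m\mu_0(o)}\geq2\eta.
\]
Given $\xi$, the probability on the left is at most $\max_{o\text{ good}}\Pr_x\{\phi_\xi(x)=o\}$. Hence, with probability at least $\eta$ over $\xi$, some good output has probability at least $\eta$ under $\phi_\xi$. We call such a $\xi$ \emph{lucky} for $Q$.

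\emph{Step 3: the mechanism.}
The mechanism holds $b$ blocks of $m$ records and a separate verifier. For each map $T$ it performs $J=\lceil\eta^{-1}\log(4N/\delta)\rceil$ trials. In a trial it draws a new $\xi$, evaluates $\phi_\xi\circ T$ on all blocks, and applies (F3) to the $b$ results. It submits the listed items to the output test. After the $J$ trials it returns the first item that passed, or an arbitrary output if none did.

There are $k=NJ$ trials in total. Let $\kappa_1=\eta/40$ and $\tau_1=\min\{\tau_0,\delta\kappa_1/(4k)\}$. By (F1) and (F3), $b=O(\sqrt N\polylog(N/(\delta\tau_0)))$ blocks suffice to make all histograms jointly $(e^{\kappa_1},\tau_1)$-private, each with failure probability at most $\delta/(4k)$. The verifier performs $O(k/\eta)$ tests, so its size obeys a bound of the same form. The two parts of the data are disjoint, and each is accessed only through its private algorithm. The whole interaction is therefore $(e^{0.1},\tau_0)$-private.

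Each of the following four events has probability at least $1-\delta/4$.
\begin{itemize}
\item The verifier is correct.
\item All histograms succeed.
\item Every round contains a lucky trial. This holds because $N(1-\eta)^J\leq\delta/4$.
\item In every lucky trial, the most likely good output has relative frequency at least $\eta/2$ among the blocks. This output is determined by $P$, $T$ and $\xi$, with ties broken in a fixed order. It depends on the blocks only through earlier histograms. So (F2) applies to the indicator that a block yields it, and $18\kappa_1<\eta/2$.
\end{itemize}
On the intersection of these events, a good output is listed and passes in every round, and every item that passes has error at most $\eps+\gamma$. The mechanism is therefore valid.

Finally, take $N=1$ and $\delta=1/10$, and embed $\Xcal$ into $\Zcal$. The mechanism becomes an $(e^{0.1},\tau_0)$-private and $(\eps+\gamma,9/10)$-accurate procedure on $O(\polylog(1/\tau_0))$ examples. Letting $\tau_0\to0$ shows that $\pi(\eps+\gamma)=0$. \qed

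\end{document}
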